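# Optimal Risk Measures for Expected Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive objectives are often minimized in the hope of obtaining a smaller *expected* loss. Lee, Park and Shin asked when minimizing an optimized certainty equivalent (OCE) accelerates learning, as sample variance penalization does. We answer this question by determining how fast any learner can be. For every growth of the $\ell_\infty$ covering numbers of the hypothesis space, and every distribution of the optimal loss with median at most half the loss range, we identify the minimax excess expected loss. The bounds match up to universal constants and a constant rescaling of the covering radii. The rate is governed by a scale-sensitive notion of variance, and one explicit risk measure attains it for all distributions at once.

For log-covering numbers of order $\gamma^{-p}$, the right attitude to risk depends on $p$. Every mean-variance criterion is polynomially suboptimal for $0<p<2$. OCE minimization with a jointly trained disutility is optimal for $p<1$. Every risk-averse criterion is polynomially suboptimal for $1<p<2$. For $p>2$, no learner improves on the rate of empirical risk minimization.

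## 1 Introduction

Risk measures enter machine learning in two ways. Sometimes the risk measure is the goal, because rare and large losses matter to the user. At other times the goal is the ordinary expected loss, and a risk measure is minimized only because it is believed to generalize better. Methods that emphasize hard examples and methods that discard them are both used for this second purpose.

The main theoretical support for the second use is *sample variance penalization* (SVP). Maurer and Pontil [16] showed that SVP has excess loss $O(1/n)$ on a finite hypothesis space when the best hypothesis has zero loss variance, whereas empirical risk minimization (ERM) can be stuck at $1/\sqrt n$. Later works gave convex surrogates and extensions to richer spaces [8, 12, 21]. For metric entropy $\gamma^{-p}$ with $0<p<2$, the best general rate known to us is that of Xu and Zeevi [21],
$$
\sigma^{1-p/2}\,n^{-1/2}+n^{-2/(2+p)}, \tag{1}
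$$
where $\sigma^2$ is the variance of the optimal loss.

Lee, Park and Shin [14] related the variance to the much larger family of OCE risks, which includes the entropic risk and the conditional value-at-risk (CVaR). They asked whether, and under what conditions, empirical OCE minimization (EOM) gives a similar acceleration. They also proposed to study algorithms that train a hypothesis together with a weighting function. Behind both questions lies a more basic one: *which features of the loss distribution make learning fast, and which risk measure exploits them?*

We answer this question in the general statistical learning framework. Our results are as follows.

- **Theorem 1** bounds the excess loss of a *multiscale risk* minimizer by an explicit functional $\Delta_e(\mu)$. Here $\mu$ is the law of the optimal loss, which the learner does not know, and $e$ describes the covering numbers. At zero variance, the bound improves $n^{-2/(2+p)}$ in (1) to $n^{-\min\{1,1/p\}}$, with an extra logarithm at $p=1$.
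- **Theorem 2** gives a matching lower bound for every $e$ and every $\mu$ with median at most $1/2$. It applies to all learners, including those that know $\mu$.
- **Theorem 3** gives a guarantee for training a hypothesis and an OCE disutility jointly.
- **Theorems 4 and 5** determine when SVP, EOM, and risk aversion in general can attain the optimal rate. Table 1 illustrates the gaps.

The proofs are collected in Appendix A, and Appendix B discusses earlier work.

**Table 1.** Order of $\sqrt n\times$ (worst-case excess loss) for entropy $\gamma^{-p}$, when the optimal loss is constant except on an event of small probability $q$. Theorem 5 gives the precise setting.

| Learner | $0<p<1$ | $1<p<2$ |
|---|---|---|
| Best mean-variance criterion | $q^{1/2-p/4}$ | $q^{1/2-p/4}$ |
| Best risk-averse criterion (an OCE suffices) | $q^{1/2}$ | $q^{1-p/2}$ |
| Best learner (the multiscale risk suffices) | $q^{1/2}$ | $q^{1/2}$ |

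**Notations.** We write $a\wedge b=\min\{a,b\}$ and $[t]_+=\max\{t,0\}$. For a law $\mu$ on $[0,1]$, $X$ denotes a variable with law $\mu$, $\sigma(\mu)$ its standard deviation, and $\|\cdot\|_2$ the norm of $L_2(\mu)$. The letters $c,C$ denote positive universal constants that may change from line to line. Constants hidden by $\lesssim$ and $\asymp$ may depend on parameters declared to be fixed.

## 2 Measures for risk-sensitive learning

A *hypothesis space* $\mathcal F$ is a set of loss functions $f:\mathcal Z\to[0,1]$. A *learner* receives i.i.d. samples $Z_1,\dots,Z_n\sim P$ and returns an element of $\mathcal F$, possibly at random. Let $R(f)=\mathbb E f(Z)$, and let $R_n(f)$ be the empirical mean. The *excess loss* of $f$ is $R(f)-\inf_{\mathcal F}R$.

We write $\mu_f$ for the law of $f(Z)$ and $\hat\mu_f$ for its empirical version. The set $\mathcal P(\mu)$ consists of all $P$ under which some minimizer $f^*$ of $R$ has $\mu_{f^*}=\mu$. We make the usual measurability assumptions and suppose that empirical minimizers exist.

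### 2.1 Classical measures: mean-variance and OCE

A *criterion* is a functional $\rho$ of the loss law, and the corresponding learner minimizes $\rho(\hat\mu_f)$. A *mean-variance criterion* is any nondecreasing function of the mean and the standard deviation. SVP is an example.

A criterion is *risk-averse* if it respects the increasing convex order. That is, $\rho(\nu)\le\rho(\mu)$ whenever $\mathbb E_\nu[X-t]_+\le\mathbb E_\mu[X-t]_+$ for all $t$. This family contains all OCE risks [4],
$$
\mathrm{oce}^\phi(\mu)=\inf_{\lambda\in\mathbb R}\{\lambda+\mathbb E_\mu\,\phi(X-\lambda)\},
$$
where the *disutility* $\phi$ is convex and nondecreasing, with $\phi(0)=0$ and $1\in\partial\phi(0)$.

### 2.2 Multiscale measures: variance at a scale

Both the variance and the OCE penalize the deviation of the loss from a single anchor point. We allow many anchors, provided that they are far apart.

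**Definition 1 (Variance at a scale).** For $\gamma>0$, let
$$
\sigma_\gamma(\mu)=\min_A\|\mathrm{dist}(X,A)\|_2,
$$
where $A$ ranges over the nonempty subsets of $\mathbb R$ whose distinct points are at least $\gamma$ apart. Let $\sigma_0(\mu)=0$.

The minimum exists by compactness. Adding anchors can only help, so we may always assume that every real number is within $\gamma$ of $A$. The quantity $\sigma_\gamma$ is nondecreasing in $\gamma$ and equals $\sigma$ for $\gamma\ge3$. Taking $A=\lambda+\gamma\mathbb Z$ gives
$$
\sigma_\gamma(\mu)\le\big\||X-\lambda|\wedge\gamma\big\|_2\ \text{ for all }\lambda,
\qquad\text{and hence}\qquad
\sigma_\gamma(\mu)\le\gamma\wedge\sigma(\mu)\wedge\sqrt{\gamma\,\mathbb EX}. \tag{2}
$$

Throughout, fix a confidence level $\delta\in[\exp(-n),1/10]$ and put
$$
K=\lfloor\log_2n\rfloor,\qquad r_0=\frac{\log(1/\delta)}n,\qquad r_k=\frac{2^k}n\quad(1\le k\le K).
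$$
We measure complexity by the covering numbers used in [16].

**Definition 2 (Entropy profile).** A *profile* is a sequence $1=e_0\ge e_1\ge\dots\ge e_K\ge0$. The space $\mathcal F$ *has profile $e$* if, for every $1\le k\le K$ and every list of $2n$ instances, the loss vectors of $\mathcal F$ in $\mathbb R^{2n}$ can be covered by at most $\exp(2^k)$ closed $\ell_\infty$ balls of radius $e_k$. For $\kappa>0$, $\kappa e$ denotes the profile with entries $(\kappa e_k)\wedge1$ for $k\ge1$.

**Definition 3 (Multiscale risk).** For a profile $e$, let
$$
\Delta_e(\mu)=\sqrt{r_0}\,\sigma(\mu)+\sum_{k=1}^K\sqrt{r_k}\,\sigma_{6e_k}(\mu)+\sum_{k=0}^Kr_ke_k,
\qquad
\rho_e(\mu)=\mathbb E_\mu X+C_0\,\Delta_e(\mu),
$$
where $C_0\ge1$ is the universal constant of Lemma 1 below.

For a finite space we may take $e_k=1$ when $2^k<\log|\mathcal F|$ and $e_k=0$ for the remaining $k\ge1$. Minimizing $\rho_e$ is then SVP.

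## 3 Performance guarantees for risk-sensitive minimizers

We study the *multiscale risk minimizer*
$$
\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\rho_e(\hat\mu_f).
$$
It uses the profile and the confidence level, and requires no information about $P$.

### 3.1 Expected loss guarantee via anchored chaining

The key lemma says that the empirical loss histogram of a hypothesis limits how much that hypothesis can have overfitted (see Appendix A.1 for the proof).

**Lemma 1 (Uniform upper confidence bound).** *If $\mathcal F$ has profile $e$, then with probability at least $1-\delta/2$, we have $R(f)\le\rho_e(\hat\mu_f)$ for all $f\in\mathcal F$.*

The proof moves each value of an $e_k$-approximation of $f$ to the nearest anchor. This reduces the $L_2$ approximation error from $e_k$ to about $\sigma_{6e_k}$. The anchors depend on both $f$ and the data, but only $O(2^k)$ of them matter at level $k$, so their cost is absorbed by the entropy at that level.

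Lemma 1 yields the following guarantee (see Appendix A.2).

**Theorem 1 (Expected loss guarantee).** *Let $\mathcal F$ have profile $e$. For every $P$ and every fixed $f\in\mathcal F$, with probability at least $1-\delta$,*
$$
R(\hat f)\le R(f)+C\,\Delta_e(\mu_f).
$$

The three estimates on the right of (2) turn Theorem 1 into an entropy-integral bound, a variance-dependent bound, and a small-loss bound, respectively.

### 3.2 Matching lower bound via a tree of hypotheses

We next show that $\Delta_e(\mu)$ is the right answer separately for each loss law (see Appendix A.3).

**Theorem 2 (Lower bound).** *For every $n$ and every profile $e$, there is a finite space $\mathcal F$ with profile $72e$ and the following property. For every law $\mu$ with $\mu([0,1/2])\ge1/2$ and every learner, there is a $P\in\mathcal P(\mu)$ under which the excess loss is at least $c\,\Delta_e(\mu)$ with probability greater than $\delta$.*

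The learner in Theorem 2 may be designed for the given $\mu$, and may use any information in the sample. Theorem 1 shows that a single rule, which looks only at the loss histogram of each hypothesis, does equally well. Some condition on $\mu$ is necessary, since the excess loss is zero when the optimal loss is identically $1$.

**Example.** For $k\ge1$, let $e_k=1/12$ if $2^k\le\sqrt n$ and $e_k=0$ otherwise, and fix $\delta$. If $\mu$ is uniform on $\{1/4,3/4\}$, then $\sigma_{1/2}(\mu)=0$ and the minimax rate is $n^{-1/2}$. If $\mu$ is uniform on the interval with the same mean and variance, the minimax rate is $n^{-1/4}$.

The lower bound is not confined to a specially built space. Up to a logarithm, it holds for Lipschitz losses on any given parameter space (see Appendix A.4).

**Corollary 1 (Lipschitz losses).** *Let $\Theta$ be a compact metric space of diameter at least $2$. Let $\mathcal Z$ consist of the $1$-Lipschitz maps $z:\Theta\to[0,1]$, and let $f_\theta(z)=z(\theta)$. For $k\ge1$, let $e_k$ be the least radius at which at most $\exp(2^k)$ balls cover $\Theta$, capped at $1$. Then $\{f_\theta\}$ has profile $e$, and the conclusion of Theorem 2 holds for this space with the lower bound $c\,\Delta_{e/288}(\mu)/\log n$.*

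### 3.3 Guarantee for OCE risks via joint training

We now ask how much of Theorem 1 can be obtained with OCE risks. Let $h_\gamma(t)=t^2$ for $|t|\le\gamma$, and $h_\gamma(t)=2\gamma|t|-\gamma^2$ otherwise. Call $\eta\in[0,\infty)^{K+1}$ *admissible* if $\sum_k\eta_ke_k\le1/2$, and set
$$
\phi_\eta(t)=t+\sum_{k=0}^K\eta_kh_{e_k}(t),
\qquad
\mathrm{pen}(\eta)=9C_0^2\sum_{k=0}^K\Big(\frac{r_k}{\eta_k}\wedge\sqrt{r_k}\,e_k\Big).
$$
Each $h_\gamma$ is convex and $2\gamma$-Lipschitz, so $\phi_\eta$ is a valid disutility. Its derivative plays the role of a weighting function for the samples. Training it along with the hypothesis gives the next result (see Appendix A.5).

**Theorem 3 (Joint training).** *Let $\mathcal F$ have profile $e$, and let $(\tilde f,\tilde\eta)$ minimize $\mathrm{oce}^{\phi_\eta}(\hat\mu_f)+\mathrm{pen}(\eta)$ over $f\in\mathcal F$ and admissible $\eta$. Fix $f\in\mathcal F$, let $m$ be a median of $\mu_f$, and put $w_k^2=\mathbb E\,h_{e_k}(f(Z)-m)$. With probability at least $1-\delta$,*
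$$
R(\tilde f)\le R(f)+C\sum_{k=0}^K\sqrt{r_k}\,(w_k\wedge e_k)+C\Big(\sum_{k=0}^K\sqrt{r_ke_k}\Big)^2. \tag{3}
$$
*The same bound holds for plain EOM with a suitable deterministic $\eta$ that depends on $\mu_f$.*

## 4 When is risk aversion optimal?

In this section $p>0$ and $\delta$ are fixed, and $e_k=2^{-k/p}$. This corresponds to log-covering numbers of order $\gamma^{-p}$. For instance, a Lipschitz loss composed with a ball of $s$-Hölder functions on $[0,1]^d$ has $p=d/s$. Put
$$
b_n=\sum_{k=0}^Kr_ke_k\asymp
\begin{cases}1/n,&p<1,\\ (\log n)/n,&p=1,\\ n^{-1/p},&p>1.\end{cases}
$$
By Theorems 1 and 2, the minimax rate for profile $e$ lies between $c\Delta_{e/72}(\mu)$ and $C\Delta_e(\mu)$ whenever $\mu([0,1/2])\ge1/2$. The next theorem shows that these two quantities have the same order, and identifies learners that attain it (see Appendix A.6).

**Theorem 4 (Polynomial entropy).** *Fix $\kappa\in(0,1]$. The following statements hold uniformly in $n$ and $\mu$.*

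*(a) If $p<2$ and $m$ is a median of $\mu$, then*
$$
\Delta_{\kappa e}(\mu)\asymp\frac1{\sqrt n}\int_0^1\sqrt{\gamma^{-p}\,\Pr(|X-m|>\gamma)}\;d\gamma+b_n. \tag{4}
$$

*(b) If $p<1$, the excess term in (3) is $O(\Delta_e(\mu_f))$. If $p=1$, it is $O(\Delta_e(\mu_f)\log n)$.*

*(c) If $p>2$, then $\Delta_{\kappa e}(\mu)\asymp n^{-1/p}$, and ERM attains this rate.*

By Cauchy–Schwarz, (4) is at most of order $\sqrt{\mathbb E|X-m|^{2-p}\log(n)/n}+b_n$. This suggests the deviation penalty $|t|^{2-p}$. It is quadratic at $p=0$, piecewise linear like that of CVaR at $p=1$, and nonconvex for $1<p<2$.

Our last theorem shows that these changes of shape are necessary (see Appendix A.7). Let $\mu_q$ put mass $1-q$ at $1/2$, and mass $q/2$ at each of $0$ and $1$.

**Theorem 5 (Separations).** *Let $0<p<2$, and let $q=n^{-a}$ for a fixed $0<a<\min\{1,2/p-1\}$.*

*(a) There are spaces with profile $e$ and distributions in $\mathcal P(\mu_q)$ for which, with probability tending to one, every mean-variance criterion has an empirical minimizer with excess loss $\gtrsim q^{1/2-p/4}/\sqrt n$.*

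*(b) If $p>1$, the same statement holds for every risk-averse criterion, with excess loss $\gtrsim q^{1-p/2}/\sqrt n$.*

*(c) On every space with profile $e$ and for every $P\in\mathcal P(\mu_q)$, the rates in (a) and (b) are attained with probability at least $1-\delta$ by a mean-variance criterion and an OCE risk, respectively. The multiscale risk minimizer attains the minimax rate $\sqrt{q/n}$.*

This answers the acceleration question of [14] for polynomial entropy. For $p<1$, EOM attains the minimax rate and can be polynomially faster than SVP with any tuning. For $1<p<2$, it can still be polynomially faster than SVP, but no disutility makes it optimal.

## 5 Summary and future directions

We have (a) determined the minimax excess loss as a function of the covering numbers and the law of the optimal loss, (b) attained it with one risk measure, and (c) located the range of complexities in which OCE risks suffice.

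Our results are statistical, and we have not addressed the cost of minimizing $\rho_e$ over $\mathcal F$. The lower bounds concern learners that return a member of $\mathcal F$, and they do not exclude faster rates under further structure such as a margin condition. Two natural next steps are to remove the logarithm in Corollary 1 by generic chaining, and to replace the profile with a data-dependent quantity.

## Appendix A. Omitted proofs

We use three published facts.

- **Bernstein's inequality** [6]. For i.i.d. variables $Y_i\in[0,B]$, with probability at least $1-\exp(-x)$, the sample mean is at most $\mathbb EY+\sqrt{2x\operatorname{Var}(Y)/n}+Bx/n$. This is at most $2\mathbb EY+2Bx/n$.
- **Rademacher processes** [6]. For independent signs $\epsilon_i$ and a bounded set $T\subset\mathbb R^n$, with probability at least $1-\exp(-x)$, the variable $\sup_T\langle\epsilon,t\rangle$ exceeds its mean by at most $C\sqrt x\sup_T|t|$. Here $|t|$ is the Euclidean norm. Applying a $B$-Lipschitz map to each coordinate multiplies the mean by at most $B$.
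- **Feige's inequality** [10]. A sum $S$ of independent nonnegative variables, each with mean at most $1$, satisfies $\Pr(S<\mathbb ES+1)\ge1/13$.

### A.1 Proof of Lemma 1

Write $L=\log(1/\delta)$. We may assume that $n/L$ exceeds any given universal constant, since otherwise the claim is trivial for large $C_0$.

**Symmetrization.** Let $Z_1',\dots,Z_n'$ be an independent sample, with empirical mean $R_n'$, and put $D(g)=R_n'(g)-R_n(g)$. Feige's inequality for $1-f(Z_i')$ gives $\Pr(R_n'(f)>R(f)-1/n)\ge1/13$ for each $f$. Since $\Delta_e\ge1/n$, it suffices to show that with probability at least $1-\delta/26$,
$$
D(f)\le C\Delta_e(\hat\mu_f)\quad\text{for all }f\in\mathcal F. \tag{5}
$$

Condition on the unordered pairs $\{Z_i,Z_i'\}$. Independent signs then decide which member of each pair is the training point. We regard functions as vectors in $\mathbb R^{2n}$, and write $\|g\|_n^2=R_n(g^2)$. The following localization lemma is proved in Appendix A.8.

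**Lemma 2.** *Let $x\ge1$ and $b\ge0$, and let $V\subset\mathbb R^{2n}$ be a fixed subspace of dimension at most $x$. With probability at least $1-2\exp(-x)$, every $g\in V$ with $\|g\|_\infty\le b$ satisfies*
$$
D(g)\le C\big(\|g\|_n\sqrt{x/n}+bx/n\big).
$$

**Subspaces.** Let $k_0$ be the least $k$ with $2^k\ge L$. Then $2\le k_0\le K$ and $r_{k_0}\le2r_0$. Fix $k_0\le k\le K$, and suppose first that $e_k>0$.

Round the centers of an $e_k$-cover to multiples of $e_k$. This gives a set $U_k$ of at most $\exp(2^k)$ vectors such that each $f$ is within $3e_k/2$ of some $u\in U_k$ in $\ell_\infty$. Let $\bar u$ be the average of all $2n$ entries of $u$. Call a coordinate $i$ *central* if $|u_i-\bar u|\le2^{k+2}e_k$.

Let $V_u$ be spanned by the indicators of the central level sets of $u$, together with the restriction of $u$ to the noncentral coordinates. Then $\dim V_u\le2^{k+3}+2$. Neither $U_k$ nor $V_u$ depends on the signs.

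**Approximations.** Given the signs and $f$, choose $u\in U_k$ as above. Choose an anchor set $A$ attaining $\sigma_{6e_k}(\hat\mu_f)$, with every real number within $6e_k$ of $A$. On central coordinates, let $g_k$ be the anchor nearest to $u_i$, with ties broken to the left. On the other coordinates, let $g_k$ equal $u_i$. Then $g_k\in V_u$ and $\|f-g_k\|_\infty\le8e_k$.

Consider a central coordinate. If $\mathrm{dist}(f_i,A)<3e_k/2$, the anchor nearest to $f_i$ is at distance less than $3e_k$ from $u_i$, so it equals $g_{k,i}$. Otherwise,
$$
|f_i-g_{k,i}|\le3e_k+\mathrm{dist}(f_i,A)\le3\,\mathrm{dist}(f_i,A).
$$
On a noncentral coordinate we have $|f_i-\bar f|\ge(2^{k+2}-3)e_k\ge2^{k+1}e_k$, and hence $|f_i-g_{k,i}|\le2^{-k}|f_i-\bar f|$. Since $\bar f=R_n(f)+D(f)/2$, we obtain
$$
\|f-g_k\|_n\le3\sigma_{6e_k}(\hat\mu_f)+2^{-k}\big(\sigma(\hat\mu_f)+|D(f)|\big). \tag{6}
$$

If $e_k=0$, let $U_k$ be the set of loss vectors, and take $V_u=\mathrm{span}(u)$ and $g_k=u=f$. All the bounds above remain valid. Finally, let $g_{k_0-1}$ be the constant $R_n(f)$, which lies in the space of constant vectors.

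**Chaining.** For $k_0\le k\le K$, the link $g_k-g_{k-1}$ lies in one of at most $\exp(2^{k+1})$ fixed subspaces, each of dimension at most $2^{k+4}$. Its $\ell_\infty$ norm is at most $16e_{k-1}$ for $k>k_0$, and at most $9$ for $k=k_0$. Apply Lemma 2 to all these subspaces with $x=2^{k+4}$. The total failure probability is at most
$$
\sum_{k\ge k_0}2\exp(-14\cdot2^k)\le4\delta^{14}\le\delta/26.
$$

We have $D(g_{k_0-1})=0$, $\|f-g_{k_0-1}\|_n=\sigma(\hat\mu_f)$, and $D(f-g_K)\le16e_K\le32r_Ke_K$. Sum the bounds on the links, using (6) and $\sum_{k\ge1}2^{-k}\sqrt{r_k}\le3/\sqrt n$. This gives
$$
D(f)\le C\Delta_e(\hat\mu_f)+C|D(f)|/\sqrt n.
$$
For $n\ge4C^2$, this implies (5). ∎

### A.2 Proof of Theorem 1

On the event of Lemma 1,
$$
R(\hat f)\le\rho_e(\hat\mu_{\hat f})\le R_n(f)+C_0\Delta_e(\hat\mu_f).
$$
Apply Bernstein's inequality with $x=\log(1/\delta)+3$ to $f$ and to $(f-R(f))^2$. For each $k\ge1$ with $e_k>0$, also apply it with $x=\log(1/\delta)+2^k$ to $\mathrm{dist}(f,A_k)^2\le36e_k^2$, where $A_k$ attains $\sigma_{6e_k}(\mu_f)$. With probability at least $1-\delta/2$, we obtain
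$$
R_n(f)\le R(f)+C\big(\sqrt{r_0}\,\sigma(\mu_f)+r_0\big),\qquad
\sigma(\hat\mu_f)\le C\big(\sigma(\mu_f)+\sqrt{r_0}\big),
$$
$$
\sigma_{6e_k}(\hat\mu_f)\le C\big(\sigma_{6e_k}(\mu_f)+e_k\sqrt{r_0+r_k}\big)\quad\text{for all }k\ge1.
$$
Splitting the sum according to whether $r_k\le r_0$ gives
$$
\sum_{k\ge1}e_k\sqrt{r_k(r_0+r_k)}\le C\sum_{k\ge0}r_ke_k.
$$
Thus $\Delta_e(\hat\mu_f)\le C\Delta_e(\mu_f)$, and the theorem follows. ∎

### A.3 Proof of Theorem 2

Let $J\ge0$ satisfy $2^J\le n$, and let $1\ge a_0\ge\dots\ge a_J\ge0$. Consider the tree whose leaves are the sequences $\theta=(\theta_0,\dots,\theta_J)$ with $\theta_k\in\{0,1\}^{2^k}$. A node at depth $k$ is a prefix $(\theta_0,\dots,\theta_{k-1})$. It has $M_k=2^{2^k}$ children, and there are $M_k/2$ nodes at that depth.

An instance is a map $z$ from the leaves to $[0,1]$ such that $|z(\theta)-z(\theta')|\le a_k$ whenever $\theta$ and $\theta'$ have the same ancestor at depth $k$. The *tree space* consists of the functions $f_\theta(z)=z(\theta)$. Choosing one leaf below each node at depth $k$ gives an $a_k$-cover with at most $\exp(2^k)$ elements.

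The main step is the following lemma, proved in Appendix A.9.

**Lemma 3.** *Suppose that $\mu([0,1/2])\ge1/2$. Put $s_k=2^k/n$. Let $v_k=\sigma(\mu)$ if $a_k=1$, and $v_k=\sigma_{a_k/12}(\mu)$ otherwise. For every learner on the tree space, there is a $P\in\mathcal P(\mu)$ under which, with probability at least $1/9$, the excess loss is at least*
$$
c\sum_{k=0}^J\big(\sqrt{s_k}\,v_k+s_ka_k\big).
$$

Take $J=K$, $a_0=1$, and $a_k=(72e_k)\wedge1$ for $k\ge1$. Then $v_k\ge\sigma_{6e_k}(\mu)$ and $a_k\ge e_k$. Since $1/9>\delta$, Lemma 3 accounts for all terms of $\Delta_e(\mu)$ with $k\ge1$.

It remains to prove a lower bound of order $\sqrt{r_0}\,\sigma+r_0$, where $\sigma=\sigma(\mu)$. Put $t=r_0/20$, and define a second law $\nu$ as follows.

- If $\sigma^2\ge t$, let $\nu$ have density $1+\sqrt t\,(x-\mathbb EX)/\sigma$ with respect to $\mu$. Its mean is $\mathbb EX+\sigma\sqrt t$.
- Otherwise, let $\nu$ be the mixture of $\mu$, with weight $1-t$, and the point mass at $1$. Its mean is at least $\mathbb EX+t/4$.

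In both cases the means differ by at least $(\sigma\sqrt t+t)/8$. The affinity $\alpha=\int\sqrt{d\mu\,d\nu}$ satisfies $\alpha^2\ge1-t$. In the first case this follows from $\sqrt{1+y}\ge1+y/2-y^2/2$ for $y\ge-1$.

Let $z(\theta)$ depend only on the bit $\theta_0$. Its two values are independent, with laws $\mu$ and $\nu$ in a hidden, uniformly random order. The two resulting sample laws $Q,Q'$ have affinity $\alpha^{2n}$. By Cauchy–Schwarz, the probability of choosing the wrong bit is at least
$$
\tfrac12\int dQ\wedge dQ'\ge\tfrac14\alpha^{4n}\ge\tfrac14\exp(-4nt)=\tfrac14\delta^{1/5}>\delta.
$$
The larger of the two lower bounds is at least $c\Delta_e(\mu)$. ∎

### A.4 Proof of Corollary 1

The profile claim follows from $\|f_\theta-f_{\theta'}\|_\infty\le d(\theta,\theta')$.

Suppose that $z$ is defined on finitely many points $\theta^i$, with $|z(\theta^i)-z(\theta^j)|\le d(\theta^i,\theta^j)/2$. Then
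$$
\tilde z(\theta)=1\wedge\min_j\{z(\theta^j)+d(\theta,\theta^j)\}
$$
is a $1$-Lipschitz extension of $z$. If $\theta^i$ is a point nearest to $\theta$, then $d(\theta,\theta^j)\ge d(\theta^i,\theta^j)/2$ for all $j$, so $\tilde z(\theta)\ge z(\theta^i)$. Hence lower bounds on the finite set transfer to $\Theta$.

Fix $k\ge1$ with $e_k>0$. By the minimality of $e_k$, there is an $(e_k/2)$-separated set with more than $\exp(2^k)$ points. Embed in it the leaves of the tree with $J=k-1$ and $a_0=\dots=a_J=e_k/4$. Lemma 3 gives the lower bound $c(\sqrt{r_k}\,\sigma_{e_k/48}(\mu)+r_ke_k)$.

The two-point argument of Appendix A.3, on points at distance at least $2$, gives the terms with $k=0$. The largest of these $K+1$ bounds is at least $c\Delta_{e/288}(\mu)/(K+1)$. ∎

### A.5 Proof of Theorem 3

For $g\in\mathcal F$ and $\lambda\in[0,1]$, put $\hat u_k=\||g-\lambda|\wedge e_k\|_n$. By (2),
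$$
\Delta_e(\hat\mu_g)\le\sum_{k=0}^K\big(6\sqrt{r_k}\,\hat u_k+r_ke_k\big).
$$
The arithmetic-geometric mean inequality and the bound $\hat u_k\le e_k$ give
$$
6C_0\sqrt{r_k}\,\hat u_k\le\eta_k\hat u_k^2+9C_0^2\Big(\frac{r_k}{\eta_k}\wedge\sqrt{r_k}\,e_k\Big).
$$
Moreover, $\hat u_k^2\le R_n(h_{e_k}(g-\lambda))$. The infimum defining $\mathrm{oce}^{\phi_\eta}$ is attained in $[0,1]$, because each $h_\gamma(t)$ is nondecreasing in $|t|$. Thus, on the event of Lemma 1, every $g$ and every admissible $\eta$ satisfy
$$
R(g)\le\mathrm{oce}^{\phi_\eta}(\hat\mu_g)+\mathrm{pen}(\eta)+C_0\sum_kr_ke_k.
$$

Now fix a deterministic admissible $\eta$, and take $\lambda=m$ in the empirical OCE of $f$. The variable $\sum_k\eta_kh_{e_k}(f(Z)-m)$ lies in $[0,1]$, and $\sigma(\mu_f)\le w_0\le1$. Two applications of Bernstein's inequality show that, with total probability at least $1-\delta$,
$$
R(\tilde f)\le R(f)+C\sqrt{r_0}\,w_0+2\sum_k\eta_kw_k^2+\mathrm{pen}(\eta)+C\sum_kr_ke_k. \tag{7}
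$$
The same inequality holds for plain EOM with this $\eta$.

Let $S=\sum_k\sqrt{r_ke_k}$. Set $\eta_k=0$ if $w_k\ge e_k$, and otherwise set
$$
\eta_k=\frac{\sqrt{r_k}}{w_k}\wedge\frac{\sqrt{r_k/e_k}}{2S}.
$$
This choice is admissible. In the second case, $\eta_kw_k^2\le\sqrt{r_k}\,w_k$ and $r_k/\eta_k\le\sqrt{r_k}\,w_k+2S\sqrt{r_ke_k}$. Substituting into (7) and using $\sum_kr_ke_k\le S^2$ proves (3). ∎

### A.6 Proof of Theorem 4

**(a)** For all $k\ge0$, put $u_k=\||X-m|\wedge e_k\|_2$, and let $U=\sum_{k=0}^K\sqrt{2^k/n}\,u_k$. By (2), $\Delta_{\kappa e}(\mu)\lesssim U+b_n$.

For the reverse inequality, note that $|X-\lambda|\ge|m-\lambda|$ with probability at least $1/2$. The triangle inequality therefore gives, for all $\lambda$ and $\gamma$,
$$
\big\||X-m|\wedge\gamma\big\|_2\le3\big\||X-\lambda|\wedge\gamma\big\|_2. \tag{8}
$$
Take $\gamma=\kappa e_k$ and an anchor set attaining $\sigma_\gamma(\mu)$. Let $\tilde X$ be the anchor nearest to $X$, and let $\lambda$ be the anchor nearest to $m$. Every other anchor is at least $\gamma/2$ from $m$, so
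$$
\tfrac\gamma2\sqrt{\Pr(\tilde X\ne\lambda)}\le\big\||\tilde X-m|\wedge\gamma\big\|_2\le u_k+\sigma_\gamma(\mu)\le2u_k.
$$
Combining this with (8), for every integer $s\ge1$,
$$
u_{k+s}\le3\sigma_{\kappa e_k}(\mu)+3e_{k+s}\sqrt{\Pr(\tilde X\ne\lambda)}\le3\sigma_{\kappa e_k}(\mu)+\tfrac{12}\kappa2^{-s/p}u_k.
$$
Since $p<2$, we can fix $s$ so that $(12/\kappa)2^{s/2-s/p}\le1/2$. Multiply by $\sqrt{2^{k+s}/n}$ and sum over $0\le k\le K-s$. The first $s$ terms of $U$ are controlled by $u_k\le3\sigma(\mu)$. Hence $U\le O(\Delta_{\kappa e}(\mu))+U/2$, which proves $\Delta_{\kappa e}(\mu)\asymp U+b_n$.

Write $T(\gamma)=\Pr(|X-m|>\gamma)$. We have
$$
e_k\sqrt{T(e_k)}\le u_k\le\sum_{j\ge k}e_j\sqrt{T(e_{j+1})}.
$$
Summing, and using the monotonicity of $T$, gives
$$
\sum_{k\ge0}2^{k/2}u_k\asymp\sum_{j\ge1}2^{j/2}e_j\sqrt{T(e_j)}\asymp\int_0^1\sqrt{\gamma^{-p}T(\gamma)}\,d\gamma.
$$
After division by $\sqrt n$, the terms with $k>K$ contribute $O(e_K)=O(b_n)$. This proves (4).

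**(b)** If $j<k$ and $e_{j+1}<|y|\le e_j$, then $h_{e_k}(y)\le2(e_k/e_{j+1})y^2$. Therefore
$$
w_k^2\le u_k^2+2\sum_{j<k}\frac{e_k}{e_{j+1}}u_j^2,
\qquad\text{and so}\qquad
w_k\lesssim\sum_{j\le k}2^{-(k-j)/(2p)}u_j.
$$
It follows that $\sum_k\sqrt{r_k}\,w_k\lesssim U\sum_{i=0}^K2^{i(1-1/p)/2}$. The last sum is $O(1)$ for $p<1$ and $O(\log n)$ for $p=1$. In these two cases, $(\sum_k\sqrt{r_ke_k})^2$ is $O(b_n)$ and $O(b_n\log n)$, respectively.

**(c)** For $p>2$ and every $\mu$,
$$
n^{-1/p}\asymp\kappa r_Ke_K\le\Delta_{\kappa e}(\mu)\lesssim\sum_k\sqrt{r_k}\,e_k\asymp n^{-1/p}.
$$
Lemma 1 thus bounds $\sup_f\{R(f)-R_n(f)\}$ by $O(n^{-1/p})$. Bernstein's inequality for $f^*$ completes the proof for ERM. ∎

### A.7 Proof of Theorem 5

**(a) and (b).** Take $\gamma=\sqrt q/4$ for (a) and $\gamma=q/32$ for (b). Since $ap<1$, the quantity $H=\gamma^{-p}$ grows polynomially in $n$ and is $o(n)$. Put $\beta=c_1\sqrt{H/n}$ for a small constant $c_1$.

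The space consists of one hypothesis $f^*$ with law $\mu_q$, and $\lfloor\exp(H)\rfloor-1$ *decoys*. The decoys have independent losses $1/2+\gamma S$, where $S\in\{-1,1\}$ has mean $\beta$. Two balls of radius $\gamma$ cover the space, and $e_k<\gamma$ implies $2^k>H$. So the space has profile $e$. Each decoy has excess loss $\gamma\beta=c_1\gamma^{1-p/2}/\sqrt n$, which is the claimed order.

For a given decoy, the sample mean of $S$ is at most $-\beta$ with probability at least $(n+1)^{-1}\exp(-Cn\beta^2)$. This follows from the standard estimate
$$
\Pr(\mathrm{Bin}(n,\pi)=j)\ge(n+1)^{-1}\exp\big(-n\,\mathrm{KL}(j/n\,\|\,\pi)\big).
$$
For small $c_1$ and large $n$, that probability exceeds $\exp(-H/2)$. Hence, with probability tending to one, some decoy $g$ has $R_n(g)\le1/2-\gamma\beta$. In both cases $\gamma\beta/\sqrt{q/n}\to\infty$, so $R_n(g)\le R_n(f^*)$ with probability tending to one.

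For (a), $nq\to\infty$ implies that $\sigma(\hat\mu_{f^*})^2/q\to1/4$ in probability. On the other hand, $\sigma(\hat\mu_g)^2\le\gamma^2=q/16$. So every mean-variance criterion weakly prefers $g$ to $f^*$.

For (b), with probability tending to one, $f^*$ equals $1$ on at least $nq/4$ samples. We check that $R_n([g-t]_+)\le R_n([f^*-t]_+)$ for all $t$.

- If $t\ge1/2+\gamma$, the left side is zero.
- If $t\le1/2-\gamma$, the left side equals $R_n(g)-t\le R_n(f^*)-t$.
- Otherwise, the left side is at most $2\gamma=q/16$, and the right side is at least $(q/4)(1/2-\gamma)\ge q/16$.

So every risk-averse criterion weakly prefers $g$ to $f^*$. In both cases, some empirical minimizer is a decoy.

**(c)** Replace $\sigma_{6e_k}$ by $\sigma\wedge6e_k$ in $\rho_e$. This defines a mean-variance criterion that is at least $\rho_e$, so Lemma 1 holds for it. Splitting the sum at $e_k=\sigma$ gives
$$
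\sum_k\sqrt{r_k}\,(\sigma\wedge6e_k)\lesssim\sigma^{1-p/2}/\sqrt n.
$$
Bernstein's inequality gives $\sigma(\hat\mu_{f^*})^2\lesssim q$ and $R_n(f^*)-R(f^*)\lesssim\sqrt{q/n}$. The assumption on $a$ gives $b_n=o(\sqrt{q/n})$. Together these yield the rate in (a).

For $1<p<2$, apply Theorem 3 with $m=1/2$, so that $w_k^2\le qe_k$. Splitting the first sum in (3) at $e_k=q$ bounds it by $O(q^{1-p/2}/\sqrt n)$. The last term of (3) is $O(n^{-1/p})=o(\sqrt{q/n})$. This yields the rate in (b).

Finally, (4) gives $\Delta_{\kappa e}(\mu_q)\asymp\sqrt{q/n}$, and Theorems 1 and 2 give the last claim. ∎

### A.8 Proof of Lemma 2

Write $g=(g^+,g^-)$ for the values on the two members of each pair. Let $\|g\|$ be the root mean square of all $2n$ entries. Then $D(g)=\langle\epsilon,g^+-g^-\rangle/n$ and $|g^+-g^-|\le2\sqrt n\,\|g\|$.

The projection of $\epsilon$ onto a subspace of dimension at most $x$ has mean length at most $\sqrt x$. By concentration, with probability at least $1-\exp(-x)$,
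$$
D(g)\le C\|g\|\sqrt{x/n}\quad\text{for all }g\in V. \tag{9}
$$

Let $T=\{g\in V:\|g\|_\infty\le b,\ \|g\|\le\tau\}$. Squaring is $2b$-Lipschitz on $[-b,b]$. Apply contraction separately to $g^+$ and $g^-$, and then apply concentration. With probability at least $1-\exp(-x)$,
$$
\sup_{g\in T}D(g^2)\le C'b\tau\sqrt{x/n}.
$$
Choose $\tau=C'b\sqrt{x/n}$, so that the right side equals $\tau^2$. Since $\|g\|_n^2=\|g\|^2-D(g^2)/2$, every $g\in T$ with $\|g\|=\tau$ has $\|g\|_n^2\ge\tau^2/2$.

Scaling down vectors of larger norm shows that $\|g\|\le\max\{\tau,\sqrt2\,\|g\|_n\}$ for all $g\in V$ with $\|g\|_\infty\le b$. Substituting this into (9) proves the lemma. ∎

### A.9 Proof of Lemma 3

We give two constructions, each with a random hidden parameter. In each, the excess loss dominates a variable $Y\in[0,W]$ with $\mathbb EY\ge W/5$. Such a variable satisfies $\Pr(Y\ge W/10)\ge1/9$. This inequality then holds for at least one value of the hidden parameter.

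**First construction.** Choose a hidden leaf $\theta^*$ uniformly. To generate an instance, draw $X\sim\mu$. Independently, draw one of the pairs $(k,j)$ with $0\le k\le J$ and $1\le j\le2^k$, each with probability $1/(2n)$. There are fewer than $2n$ pairs, and with the remaining probability none is drawn. If $(k,j)$ is drawn, set
$$
z(\theta)=X+\tfrac{a_k}2\,\mathbf 1\{X\le\tfrac12\}\,\mathbf 1\{\theta_{k,j}\ne\theta^*_{k,j}\}.
$$
Otherwise set $z\equiv X$.

The leaf $\theta^*$ is optimal and has loss law $\mu$. Each wrong bit at level $k$ adds at least $a_k/(8n)$ to the excess loss. A given pair is absent from the sample with probability at least $1/2$, so the learner gets its bit wrong with probability at least $1/4$. We may therefore take
$$
W=\tfrac18\sum_ks_ka_k. \tag{10}
$$

**Second construction.** Let $\mathcal G_0,\dots,\mathcal G_J$ be successively finer partitions of $[0,1]$, each either a finite partition into intervals or the partition into singletons. Assume that the cells of $\mathcal G_k$ have diameter at most $a_k$. Let $\mathcal G_{J+1}$ be the partition into singletons. Put
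$$
D_k=\mathbb E[X\mid\mathcal G_{k+1}]-\mathbb E[X\mid\mathcal G_k],\qquad d_k=\|D_k\|_2,
$$
so that $|D_k|\le a_k$. Call level $k$ *active* if $d_k>a_k\sqrt{s_k}$. Set $\varepsilon_k=\sqrt{s_k}/(10d_k)$ at active levels, and $\varepsilon_k=0$ at the others. Then $|\varepsilon_kD_k|\le1/10$.

The hidden parameter marks one child of every internal node as *good*, uniformly and independently. To generate an instance, assign a point of $[0,1]$ to every node, starting with a draw from $\mu$ at the root. If a node at depth $k$ has its point in the cell $I\in\mathcal G_k$, its children receive independent points as follows.

- The good child receives a point with law $\mu(\cdot\mid I)$.
- Every other child receives a point with law $(1+\varepsilon_kD_k)\,\mu(\cdot\mid I)$.

Let $z(\theta)$ be the point at the leaf $\theta$. All leaves below a node at depth $k$ have their points in one cell of $\mathcal G_k$, so $z$ is a valid instance.

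*The cost of a wrong step.* Fix the hidden parameter. By induction, the point at a node of depth $k$ has a $\mathcal G_k$-measurable density $\ell$ with respect to $\mu$. The good child has density $\ell$, and each other child has density $\ell(1+\varepsilon_kD_k)$.

A step to a good child thus changes nothing. A step to any other child raises the mean by $\varepsilon_k\mathbb E_\mu[\ell D_k^2]\ge0$. By $\log(1+y)\le y$, it raises the relative entropy with respect to $\mu$ by at most $\varepsilon_k^2\mathbb E_\mu[\ell D_k^2]$. In particular, the leaf reached through good children only is optimal and has loss law $\mu$.

We claim that at every node of an active level $k$,
$$
d_k^2/2\le\mathbb E_\mu[\ell D_k^2]\le2d_k^2. \tag{11}
$$
Suppose that this holds at all earlier active levels. Then the relative entropy of $\ell$ is at most $\sum_{j<k}s_j/50\le s_k/50$. Relative entropy dominates $\|\sqrt\ell-1\|_2^2$, so
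$$
\big|\|\sqrt\ell\,D_k\|_2-d_k\big|\le a_k\|\sqrt\ell-1\|_2\le a_k\sqrt{s_k/50}\le d_k/7.
$$
This proves (11). Hence a wrong step at an active level $k$ costs at least $\sqrt{s_k}\,d_k/20$, whatever steps are taken at the other levels.

*The probability of a wrong step.* Fix an active level $k$, and write $M=M_k$. Reveal the points at all nodes in all $n$ samples, as well as the good children at all other levels. For a node $v$ at depth $k$ with child $i$, let $\Lambda_{v,i}$ be the product over the samples of $(1+\varepsilon_kD_k)^{-1}$, evaluated at the point of that child. The likelihood factorizes over the nodes, so the posterior probability that $i$ is good is
$$
\pi_{v,i}=\Lambda_{v,i}\Big/\sum_j\Lambda_{v,j}.
$$
Let $g$ be the good child of $v$. By the definition of the posterior and the convexity of $x^{-2}$,
$$
\mathbb E\sum_i\pi_{v,i}^3=\mathbb E\,\pi_{v,g}^2\le\frac1{M^3}\sum_j\mathbb E\Big(\frac{\Lambda_{v,g}}{\Lambda_{v,j}}\Big)^2. \tag{12}
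$$

Condition on the hidden parameter, and take $j\ne g$. Consider one sample in which the point of $v$ lies in the cell $I$. Under $\mu(\cdot\mid I)$, the variable $y=\varepsilon_kD_k$ has mean zero, and its second moment $\omega_I$ is at most $1/100$. For $|y|\le1/10$,
$$
(1+y)^{-2}\le1-2y+4y^2,\qquad(1+y)^3\le1+3y+4y^2.
$$
So this sample contributes the factor
$$
\mathbb E[(1+y)^{-2}\mid I]\;\mathbb E[(1+y)^3\mid I]\le(1+4\omega_I)^2\le1+9\omega_I.
$$
By (11), the mean of $\omega_I$ is at most $s_k/50$. The samples are independent, so every expectation on the right of (12) is at most $\exp(9\cdot2^k/50)\le M$. Thus (12) is at most $1/M$.

The learner may pass through any of the $M/2$ nodes at depth $k$. Its step at this level is nevertheless good with probability at most
$$
\mathbb E\max_{v,i}\pi_{v,i}\le\Big(\sum_v\mathbb E\sum_i\pi_{v,i}^3\Big)^{1/3}\le2^{-1/3}<\frac45.
$$
We may therefore take
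$$
W=\tfrac1{20}\sum_{k\text{ active}}\sqrt{s_k}\,d_k. \tag{13}
$$

**Conclusion.** Let $\tau_k=\|X-\mathbb E[X\mid\mathcal G_k]\|_2$, so that $\tau_k\le\sum_{j\ge k}d_j$. Then
$$
\sum_k\sqrt{s_k}\,\tau_k\le4\sum_j\sqrt{s_j}\,d_j\le4\sum_{j\text{ active}}\sqrt{s_j}\,d_j+4\sum_js_ja_j. \tag{14}
$$
We choose the partitions using the next lemma, proved in Appendix A.10.

**Lemma 4.** *There are two sequences of partitions as above whose quantities $\tau_k$ and $\tau_k'$ satisfy $v_k\le3(\tau_k+\tau_k')$ for all $k$.*

Consider (10) and the two versions of (13) given by these sequences. By (14) and Lemma 4, the largest of the three is at least $c\sum_k(\sqrt{s_k}\,v_k+s_ka_k)$. ∎

### A.10 Proof of Lemma 4

Use the trivial partition when $a_k=1$, and singletons when $a_k=0$. The claim is immediate in these cases.

Otherwise, let $h\in(a_k/2,a_k]$ be an integer power of two. Let $\mathcal G_k$ and $\mathcal G_k'$ be induced by the half-open grids with endpoints in $h\mathbb Z$ and $1/3+h\mathbb Z$, respectively. Both sequences are nested, and endpoints from different grids are at least $h/3$ apart. Put $\gamma=a_k/12$, so that $2\gamma<h/3$. Every interval of length $2\gamma$ then lies in a single cell of one of the two grids.

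Divide the line into half-open *small intervals* of length $\gamma$. Go through those of positive mass in order of decreasing mass, and select each one unless an adjacent interval has already been selected. The conditional means $m_B$ of the selected intervals $B$ form a $\gamma$-separated set. Each small interval $B$ of positive mass is equal or adjacent to a selected interval $B^*$ with $\mu(B^*)\ge\mu(B)$.

Let $b$ be the conditional mean of a cell of $\mathcal G_k$ or $\mathcal G_k'$ that contains $(B\cup B^*)\cap[0,1]$. By Jensen's inequality and $\mu(B)\le\mu(B^*)$,
$$
\int_B(x-m_{B^*})^2\,d\mu
\le2\int_B(x-b)^2\,d\mu+2\mu(B)(m_{B^*}-b)^2
\le2\int_B(x-b)^2\,d\mu+2\int_{B^*}(x-b)^2\,d\mu.
$$
Each selected interval serves as $B^*$ for at most three intervals $B$. Summing over $B$ gives $\sigma_\gamma(\mu)^2\le8(\tau_k^2+\tau_k'^2)$, which proves the lemma. ∎

## Appendix B. Related work

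**Problem-dependent rates.** The closest results are the variance-dependent guarantees in [8, 12, 16, 21] and the expected loss guarantee for EOM in [14]. They describe the optimal loss through its mean or its variance. The rate (1) is proved under an $L_2$ entropy condition, which is weaker than Definition 2. When that condition holds uniformly over empirical measures, it bounds the fat-shattering dimension. It then also bounds the $\ell_\infty$ entropy up to logarithmic factors [1], so our upper bounds apply with logarithmic losses. We claim no improvement when entropy is controlled only for one particular distribution.

**Optimal risk measures.** Van Parys, Mohajerin Esfahani and Kuhn [20] and Bennouna and Van Parys [5] show that relative-entropy robustness and variance penalization are the least conservative formulations meeting prescribed asymptotic out-of-sample guarantees. Our notion of optimality is finite-sample minimax excess loss among all learners. It reveals that the answer changes with the complexity of the space. For linear regression, Feng et al. [11] identify the best convex loss, and Compton and Schramm [7] prove a barrier for convex M-estimation. A separate line of work treats the risk measure itself as the target [13, 14, 15, 17].

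**Techniques.** Chaining with Bernstein-type increments and the use of trees in lower bounds are classical [19]. Empirical variances of chaining links appear in [2], and $\ell_\infty$ covers are used for localization in [18]. Lemma 2 is a standard argument in the style of [3]. The first construction in Lemma 3 is a multiscale form of the unseen-point argument of [9]. We also use Le Cam's two-point method, McShane's extension, and the one-third shift from dyadic harmonic analysis. To our knowledge, the new ingredients are the functional $\Delta_e$, chaining through data-dependent separated anchors, and the tree construction that hides information at every scale while preserving the optimal loss law exactly.
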